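# Factor Collapse in Bifactor Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The two-testlet bifactor model and the extended bifactor model are not identifiable when general and group loadings are proportional within testlets. We ask which of the equivalent parameter values the likelihood then selects, and show that it favors degenerate ones. In the extended model, the maximum likelihood fit is asymptotically either improper or has general loadings of order at most $n^{-1/4}$. The general factor vanishes with probability at least $1/2$, and with posterior probability tending to one. Collapse persists in identifiable models at distance $o(n^{-1/4})$ from proportionality, and we derive the limit law across this threshold. In the two-testlet model, maximum likelihood loses a group factor with probability at least $3/4$, and the posterior removes the group factor of the longer testlet. Parallel results hold for probit models.

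## 1. Introduction

The bifactor model (Holzinger and Swineford, 1937) divides a test into testlets and explains each response by a general factor and one group factor. The extended model (Jennrich and Bentler, 2012) lets the group factors correlate. Fitted models of this kind often behave anomalously. A factor expected to be strong nearly disappears (Geiser, Bishop and Lockhart, 2015; Eid et al., 2017), or, as is common in the related multitrait-multimethod models, the solution is improper (Marsh and Bailey, 1991). Kenny and Kashy (1992) and Green and Yang (2018) connected estimation failures with loading patterns at which identifiability is lost.

Fang et al. (2021) characterized identifiability of the standard model and gave separate necessary and sufficient conditions for the extended one. Later work treats unknown testlets (Qiao, Chen and Ying, 2024) and general block designs (Cui and Xu, 2026). The results of Fang et al. imply that the two-testlet model and the extended model are not identifiable when the two columns of loadings are proportional in every testlet. This pattern matters in practice, because the testlet model (Bradlow, Wainer and Wang, 1999) and the second-order factor model (Yung, Thissen and McLeod, 1999) both produce it.

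We ask what is estimated in this situation. General theory says that the maximum likelihood estimator approaches the set of equivalent parameters (Redner, 1981). In regular partially identified problems, the posterior spreads over that set according to the prior (Moon and Schorfheide, 2012). One might therefore expect an arbitrary but ordinary-looking solution. We prove that both procedures are instead drawn to special points of the set, at which a factor is absent or the solution is improper. Thus the reported anomalies arise in correctly specified models with strong factors, including models that satisfy the sufficient conditions for identifiability.

Section 2 gives the results for linear models and Section 3 those for dichotomous responses. Section 4 explains the mechanism and relates it to earlier work. Section 5 is a discussion. All proofs are in the appendices.

## 2. Linear Bifactor Models

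Let the $J$ items form testlets $\mathcal B_1,\ldots,\mathcal B_G$ of sizes $J_1,\ldots,J_G$. For $x\in\mathbb R^J$, write $x[j]$ for an entry and $x_g$ for the part of $x$ in testlet $g$, padded with zeros. With standardized loadings, the model is
$$Y_j=d_j+s_j\{a[j]\eta_0+b[j]\eta_g+E_j\},\qquad j\in\mathcal B_g.\tag{2.1}$$
Here $\eta_0\sim N(0,1)$, $(\eta_1,\ldots,\eta_G)\sim N(0,\Sigma_G)$ and the errors $E_j\sim N(0,\lambda_j)$ are independent, and $\lambda_j=1-a[j]^2-b[j]^2$.

The means $d_j$ and scales $s_j>0$ are nuisance parameters. The parameter $\theta=(a,b,\Sigma_G)$ ranges over the compact set $\Theta$ on which all $\lambda_j\ge0$ and $\Sigma_G$ is a positive semidefinite correlation matrix. Signs of factors are ignored.

**Definition 1.** A parameter is *proper* if all $\lambda_j>0$ and $\Sigma_G$ is nonsingular. It is *proportional* if
$$a_g=c_gv_g,\qquad b_g=(1-c_g^2)^{1/2}v_g,\qquad g=1,\ldots,G,\tag{2.2}$$
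for some $c\in(-1,1)^G$ and some $v\in\mathbb R^J$ with no zero entry.

Under (2.2), testlet $g$ measures the single trait $\xi_g=c_g\eta_0+(1-c_g^2)^{1/2}\eta_g$. The response distribution depends on $\theta$ only through $V=(v_1,\ldots,v_G)$ and $\Phi=\operatorname{Cov}(\xi)$.

Let $\hat\theta$ be any maximum likelihood estimator over $\Theta$ from $n$ independent respondents, and let $\Pi_n$ be the posterior. We assume the following throughout.

- **A1.** Every testlet has at least four items.
- **A2.** The parameter $\theta^*$ is proper and proportional, with associated $c^*,v^*,V^*,\Phi^*$.
- **A3.** The prior density of $\theta$ is bounded, and is continuous and positive at proper points. The nuisance parameters have an independent prior with a continuous positive probability density.

### 2.1 Standard bifactor model

In the standard model, $\Sigma_G=I$ is known. Let $G=2$ and $\phi^*=c_1^*c_2^*\ne0$. Every pair $(c_1,c_2)$ with product $\phi^*$ gives the same distribution. The resulting curve of equivalent parameters has two ends, at which $b_1=0$ or $b_2=0$.

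To measure the weaker group factor, put
$$K(\theta)=\min_g\ \max_{i\ne j\in\mathcal B_g}|b[i]b[j]|.$$
If $K=O(n^{-1/2})$, then one group factor has all its loadings, except possibly one, of order at most $n^{-1/4}$. A single remaining loading is indistinguishable from unique variance.

**Theorem 1.** *In the standard model with two testlets, true parameter $\theta^*$ and $\phi^*\neq0$, let*
$$\pi=\lim_{M\to\infty}\liminf_{n\to\infty}P\{K(\hat\theta)\le Mn^{-1/2}\}.$$
*Then $\pi\ge3/4$. Moreover, $\pi\to1$ as $\max(J_1,J_2)\to\infty$, uniformly in $\theta^*$.*

For the posterior, the design alone decides which factor is lost.

**Theorem 2.** *In the setting of Theorem 1, let $M_n\to\infty$. If $J_1>J_2$, then*
$$\Pi_n\{|b_1|\le M_nn^{-1/4}\}\to1\quad\text{in probability}.$$
*If $J_1=J_2$, the same holds with $\min(|b_1|,|b_2|)$ in place of $|b_1|$.*

**Remark 1.** The limit in Theorem 2 is the bifactor-$(S-1)$ model of Eid et al. (2017), with the longer testlet as reference. That testlet loses its group factor even if its true group loadings are much the larger.

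### 2.2 Extended bifactor model

Now let $G\ge3$ and let $\Sigma_G$ be free. Every $c$ in the ellipsoid $c^T\Phi^{*-1}c\le1$ gives a parameter equivalent to $\theta^*$, with $a=V^*c$. At the center there is no general factor, and on the surface $\Sigma_G$ is singular. The next theorem shows that the estimator avoids everything in between.

**Theorem 3.** *In the extended model with true parameter $\theta^*$,*
$$|\hat a|\,\mathbf 1\{\hat\theta\text{ is proper}\}=O_p(n^{-1/4}),\qquad \lim_{M\to\infty}\liminf_{n\to\infty}P\{|\hat a|\le Mn^{-1/4}\}\ge\tfrac12.$$

To see what this means for identifiable models, let the true parameter be
$$\theta_n=(a^*+\delta_nu,\ b^*,\ \Sigma_G^*),\qquad 0<\delta_n\to0,\tag{2.3}$$
subject to two conditions.

- **W1.** For every $g$, $u_g$ is nonzero and orthogonal to $v_g^*$.
- **W2.** The vector $c^*$ is not a multiple of any column of $\Phi^*$.

Under W1, each $\theta_n$ is identifiable. Indeed, by Theorem 2 of Fang et al. (2021), it suffices to have three testlets whose loadings have rank two and three nonzero group loadings in every testlet. Condition W2 holds, for example, if $\Sigma_G^*=I$ and at least two $c_g^*$ are nonzero.

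Let $\omega=c^{*T}\Phi^{*-1}c^*\in(0,1)$ be the squared multiple correlation of $\eta_0$ with $\xi$.

**Theorem 4.** *Assume (2.3), W1 and W2. Suppose that $\sqrt n\,\delta_n\to\infty$ and $\sqrt n\,\delta_n^2\to\tau\in[0,\infty]$. There is a constant $\sigma>0$, not depending on $\tau$, such that, with $N$ standard normal,*
$$\hat a\ \Rightarrow\ \frac{a^*}{\sqrt{\max(\omega,\ 1+\sigma N/\tau)}},\qquad P(\hat\Sigma_G\text{ is singular})\to P\{N<-\tau(1-\omega)/\sigma\}.$$
*For $\tau=0$, this means that there are two outcomes, each of probability $1/2$. Either $\hat a\to0$, or $\hat\Sigma_G$ is singular and $\hat a\to a^*/\sqrt\omega$.*

The constant $\sigma$ is given in the proof. The estimator is consistent exactly when $\tau=\infty$, that is, when $n\delta_n^4\to\infty$. When $n\delta_n^4\to0$, the posterior does worse still.

**Theorem 5.** *In the extended model, the following hold in probability.*

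*(a) If the true parameter is $\theta^*$, then $\Pi_n\{|a|\le M_nn^{-1/4}\}\to1$ for every $M_n\to\infty$.*

*(b) Under (2.3), W1 and W2 with $\delta_n=o(n^{-1/4})$, we have $\Pi_n\{|a|\le r\}\to1$ for every $r>0$.*

**Example 1.** Take three testlets with independent group factors, general loadings $0.7$ and group loadings $0.3$. The general factor carries 84% of the common variance, and $\omega=0.94$. Perturb the loadings as in (2.3), with $n^{-1/2}\ll\delta_n\ll n^{-1/4}$. The model is then identifiable, and the departure from proportionality exceeds the sampling error. Nevertheless, the estimated general loadings tend to $0$ in half of all samples. In the other half they tend to $0.72$ and the solution is improper. The posterior concentrates at $0$.

## 3. Extensions to Dichotomous Responses

In the probit model, we set $s_j=1$ and observe only the sign of (2.1). The response distribution is determined by the thresholds and the tetrachoric correlations (Fang et al., 2021, Proposition 2). Here $\hat\theta$ is the full-information estimator, and $\lambda_j=0$ corresponds to an infinite slope.

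**Theorem 6.** *Theorems 2–5 hold for the probit model. In the setting of Theorem 1, $\pi\ge1/2$.*

**Example 2.** Case 2 in the simulations of Fang et al. (2021) has two testlets of ten items, with (general, group) slopes $(1,2)$ and $(2,1)$. Thus $\phi^*=0.4$. The posterior concentrates on the solutions in which one testlet has slopes $(2.24,0)$ and the other has slopes $(0.89,2.05)$.

## 4. Remarks

### 4.1 The source of collapse

The following description is informal. In the extended model, write the common part of the responses as $V\xi+u\eta_0$, with $c=\operatorname{Cov}(\xi,\eta_0)$. Its covariance is
$$V\Phi V^T+Vcu^T+uc^TV^T+uu^T.$$
Replacing $(c,u)$ by $(c/\sqrt t,\sqrt t\,u)$ multiplies the last term by $t$ and changes nothing else. The strength of the general factor is therefore estimated by a linear regression on $uu^T$.

When $uu^T$ is smaller than the sampling error, the fitted coefficient $t$ is very large or very negative. A large $t$ removes the general factor. A negative $t$ is infeasible, so the fit stops where $\Sigma_G$ becomes singular. The prior volume element contains $t^{J/2-G-1}dt$, which drives the posterior toward large $t$.

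### 4.2 Connections

The closest frequentist work is that of Cox (2020, 2022) on weakly identified models with one or two factors. His limit theory gives Heywood cases a positive limiting probability. Theorem 3 shows that in the extended bifactor model, improper or collapsed solutions have limiting probability one. Theorems 1, 3 and 4 also give probabilities of collapse, or lower bounds on them, that do not depend on the loadings.

We use the tangent cone method of Chernoff (1954), which Drton (2009) and Chen, Moustaki and Zhang (2020) applied to likelihood ratio tests in factor analysis. That method locates the fitted correlation matrix. Locating the parameter among its equivalents requires the second-order analysis of Appendix C.

The attraction of posteriors to the most singular parameter values is a principle of singular learning theory (Watanabe, 2009). Rousseau and Mengersen (2011) proved a related result for overfitted mixtures, and Drton et al. (2025) computed the volume exponents of exploratory factor models. Theorems 2 and 5 identify the dominant points for bifactor models. Theorem 5(b) shows that the attraction overrides an identifiable truth at distances up to $o(n^{-1/4})$.

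## 5. Discussion

Near proportional loadings, a vanishing factor is not evidence that the factor is absent, even when its credible intervals are short. Freeing the correlations among group factors is especially costly. With three testlets that all measure the general factor, the standard model is identifiable at proportional loadings (Fang et al., 2021, Theorem 1). In the extended model, maximum likelihood needs $n\gg\delta^{-4}$ respondents at distance $\delta$ from them.

The probabilities in Theorems 1 and 3 are lower bounds, and the results concern exact maximizers rather than particular algorithms. We have not treated three-item testlets, partly proportional patterns or two-tier models.

## Appendix A. Preliminaries

### A.1 The likelihood

Let $\mathcal E$ be the space of symmetric $J\times J$ matrices with zero diagonal, and let $R(\theta)\in\mathcal E$ hold the item correlations. Put $\varepsilon=n^{-1/2}$ and $R^*=R(\theta^*)$, and let $R_n\to R^*$ be the true value.

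The model with unrestricted $R$ is smooth and identifiable at the truth, with nonsingular information. For the probit link this holds because one-item margins have nonzero derivatives in the thresholds, and two-item margins have nonzero derivatives in the correlations.

Let $\ell_n(R)$ be the profile log-likelihood of this model, with maximizer $\tilde R_n$. Give $\mathcal E$ the inner product defined by the efficient information at $R^*$. Apply Skorokhod's representation to the sample moments or cell frequencies. The following standard facts then hold along almost every path.

- **L1.** $(\tilde R_n-R_n)/\varepsilon\to Z$, where $Z$ is standard normal in $\mathcal E$.
- **L2.** As $R\to R^*$, we have $\ell_n(\tilde R_n)-\ell_n(R)=\{\frac12+o(1)\}n\|R-\tilde R_n\|^2$ and $\nabla\ell_n(R)=n(\tilde R_n-R)+o(n\|\tilde R_n-R\|)$. Outside any neighborhood of $R^*$, the log-likelihood deficit is at least of order $n$.
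- **L3.** After normalization, the likelihood integrated over the nuisance prior is at most $C\exp(-n\|R-R_n\|^2/C)$. It is bounded away from zero when $R-R_n=O(\varepsilon)$.

We argue along such a path and pass to subsequences freely. By L2, $\{R(\hat\theta)-R_n\}/\varepsilon$ is bounded. If $F$ is a limit, then
$$\varepsilon\nabla\ell_n\{R(\hat\theta)\}\to Z-F.\tag{A.1}$$
Also, $\|Z-F\|\le\|Z-F'\|$ for every *attainable* $F'$, meaning every limit of $\{R(\theta_n')-R_n\}/\varepsilon$ with $\theta_n'\in\Theta$.

Only Steps 2 and 3 in the proof of Theorem 1 use more than L1–L3. The arguments below therefore also prove Theorem 6.

### A.2 Linear algebra

Let $x\odot y$ be the off-diagonal part of $(xy^T+yx^T)/2$, and write $x^{\odot2}=x\odot x$. For subspaces, $\odot$ denotes the span of such products. Let $e_j$ be the $j$th unit vector.

For $\mu=(v,\Phi)$, which has $q=J+G(G-1)/2$ coordinates, let $R^0(\mu)$ be the off-diagonal part of $V\Phi V^T$. We use the following notation.

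- $\mathcal V$ is the column space of $V^*$. The columns $f_1,\ldots,f_G$ of $V^*\Phi^*$ are a basis of it.
- $[f]_g$ is the class of $f\in\mathcal V$ modulo $\mathbb Rf_g$.
- $P_g$ is the orthogonal projection onto $\{x\in\mathbb R^{\mathcal B_g}:x\perp v_g^*\}$.
- $\mathcal L=\mathcal V\odot\mathbb R^J$ and $T=\mathcal V\odot\mathcal V+\sum_gf_g\odot\mathbb R^{\mathcal B_g}$. The symbol $\equiv$ means equality modulo $T$.

The map $x\mapsto v_g^*\odot x$ is injective on $\mathbb R^{\mathcal B_g}$. Hence the derivative of $R^0$ at $\mu^*$ is injective, and its range is $T$.

Call $z$ *centered* if, in each testlet, one of the ratios $z[j]/v^*[j]$ is zero, at least two are nonnegative, and at least two are nonpositive. Since a centered $z$ has a zero in each testlet, $|z_g|\asymp|P_gz|$.

**Lemma 1.**

*(a) There are linear maps $\chi_g$ on $\mathcal L$ with $\chi_g(f\odot x)=P_gx\otimes[f]_g$ for $f\in\mathcal V$. Their common kernel is $T$, and $\chi_g(F)$ depends only on the rows of $F$ in $\mathcal B_g$.*

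*(b) If $F\in\mathcal L$, then $P_gFP_h=0$ for $g\ne h$. With $\tilde F_{ij}=F_{ij}/(v^*[i]v^*[j])$, any four distinct items of one testlet satisfy*
$$\tilde F_{ik}-\tilde F_{il}-\tilde F_{jk}+\tilde F_{jl}=0.\tag{A.2}$$

*(c) For centered $z$, $\|z_g^{\odot2}\|$ is at most a constant times the largest contrast (A.2) of $z_g^{\odot2}$. Also, $\|z^{\odot2}\|\lesssim\operatorname{dist}(z^{\odot2},\mathcal L)$.*

*(d) If $R(\theta)=R^*$, then for each $g$ there is a unit vector $o_g\in\mathbb R^2$ with $(a[j],b[j])=v^*[j]o_g$ on $\mathcal B_g$, except that for at most one item a vector orthogonal to $o_g$ is added.*

*Proof.* (a) Let $F=\sum_lv_l^*\odot m^l$. Block $(g,g)$ of $F$ determines $m^g_g$, and block $(g,l)$ determines $P_gm^l$. Set $\chi_g(F)=\sum_lP_gm^l\otimes[v_l^*]_g$. These maps vanish on $T$. Conversely, if they all vanish, then $\sum_lP_gm^l\otimes v_l^*=x_g\otimes f_g$ for some $x_g$, so $F\in T$.

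(b) Both statements follow by substitution.

(c) Order the ratios in a testlet as $t_1\le\cdots\le t_m$, so that $t_2\le0\le t_{m-1}$. One contrast equals $(t_m-t_2)(t_{m-1}-t_1)$, which is at least $\max_{i\ne j}|t_it_j|$. For the cross blocks, use $|z_g||z_h|\asymp|P_gz||P_hz|$ and (b).

(d) The Gram matrix of the rows in testlet $g$ is $v_g^*v_g^{*T}+D$, with $D$ diagonal, and has rank at most two. Thus $\operatorname{rank}D\le3<J_g$, so $v_g^*$ lies outside the range of $D$. The Gram matrix therefore has rank $1+\operatorname{rank}D$, and $D$ has at most one nonzero entry. The claim follows. ∎

**Lemma 2.** *Let the truth be $\theta^*$, and let $H\ge0$ be a function on $\Theta$. Suppose that, as $\rho\to0$, the set $\{\|R-R^*\|\le\rho\}$ has prior mass of exact order $\rho^\nu$. Suppose also that its part with $H>M\sqrt\rho$ has mass $o(\rho^\nu)$ whenever $M\to\infty$. Then $\Pi_n(H>M_n\sqrt\varepsilon)\to0$ for every $M_n\to\infty$.*

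*Proof.* By L3, the normalizing constant is at least of order $\varepsilon^\nu$. The shell $(l-1)\varepsilon\le\|R-R^*\|\le l\varepsilon$ contributes $O(l^\nu e^{-(l-1)^2/C})$ to the posterior probability in question, and $o(1)$ for fixed $l$. Sum over $l$ by dominated convergence. ∎

## Appendix B. Proofs for the Standard Model

**Lemma 3.** *Every $\theta$ with $R(\theta)$ close to $R^*$ can be written as $a_g=\alpha_gv_g$ and $b_g=\beta_gv_g+w_g$, with $\alpha_g^2+\beta_g^2=1$ and $w$ centered. With $\mu=(v,\alpha_1\alpha_2)$,*
$$R(\theta)=R^0(\mu)+\sum_g(2\beta_gv_g\odot w_g+w_g^{\odot2}),\tag{B.1}$$
$$|\mu-\mu^*|+\sum_g(|\beta_g||w_g|+\|w_g^{\odot2}\|)\lesssim\|R(\theta)-R^*\|.\tag{B.2}$$

*Proof.* By compactness, it suffices to treat a convergent sequence with $R(\theta)\to R^*$. Since $a_1a_2^T\to\phi^*v_1^*v_2^{*T}$, each $a_g$ tends to a nonzero multiple of $v_g^*$.

Let $t$ be the second smallest ratio $b[j]/a[j]$ in testlet $g$. Set $w_g=b_g-ta_g$ and $v_g=\pm(1+t^2)^{1/2}a_g$. This gives (B.1). With suitable signs, Lemma 1(d) gives $\mu\to\mu^*$.

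Let $\Gamma$ be the left side of (B.2). Linearizing $R^0$ and replacing $v_g$ by $v_g^*$ in the sum changes (B.1) by $o(\Gamma)$. Lemma 1(c) then bounds $\|w_g^{\odot2}\|$ by a multiple of $\|R-R^*\|+o(\Gamma)$. The map $\chi_g$ gives the same bound for $|\beta_g||w_g|$, because $[v_g^*]_g\ne0$ when $\phi^*\ne0$. Injectivity of the derivative of $R^0$ gives it for $|\mu-\mu^*|$. ∎

**Proof of Theorem 1.** *Step 1.* Suppose that $K(\hat\theta)/\varepsilon\to\infty$ along a subsequence. By (B.2), $\beta_g^2/\varepsilon\to\infty$ and $|w_g|^2=o(\varepsilon)$ for both $g$, so $F\in\mathcal L$. Hence no attainable point is closer to $Z$ than its projection $Z_{\mathcal L}$. Call this last event $\Omega$. Fatou's lemma gives $\pi\ge1-P(\Omega)$.

Put $\mathcal L'=T+v_2^*\odot\mathbb R^{\mathcal B_2}$. Every point of $\mathcal L'+x^{\odot2}$ with $x\in\mathbb R^{\mathcal B_1}$ is attainable. To see this, take $(v,\phi)=\mu^*+\varepsilon\dot\mu$ and
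$$a_1=v_1,\quad b_1=\sqrt\varepsilon\,x,\quad a_2=\phi v_2,\quad b_2=(1-\phi^2)^{1/2}v_2+\varepsilon x'.$$

By Lemma 1(a), $Z_{\mathcal L}\equiv2\sum_gv_g^*\odot m_g$ for unique $m_g=P_gm_g$, and each $m_g$ is a nondegenerate normal vector. Choosing $x=v_1^*/s+sm_1$ shows that $Z_{\mathcal L}+s^2m_1^{\odot2}$ is attainable. The same holds for testlet 2. Thus, on $\Omega$,
$$S_g=\langle Z-Z_{\mathcal L},m_g^{\odot2}\rangle\le0,\qquad g=1,2.$$
By (A.2), $m_g^{\odot2}\notin\mathcal L$ almost surely. Given $Z_{\mathcal L}$, each $S_g$ is therefore a nondegenerate normal variable with mean zero. This proves $\pi\ge1/2$.

*Step 2.* In the linear model, let $\Psi$ be the true correlation matrix. Give the space $\mathcal E^+$ of all symmetric matrices the inner product $\frac12\operatorname{tr}(\Psi^{-1}X\Psi^{-1}X')$. Then $\mathcal E$ is isometric to the quotient of $\mathcal E^+$ by the scale directions $D\Psi+\Psi D$, where $D$ is diagonal. The off-diagonal parts of these directions lie in $T$. So distances to $\mathcal L$ or $\mathcal L'$ may be computed in $\mathcal E^+$ after adding all diagonal matrices to the subspace. We lift $Z$ to a standard normal vector $Z^+$ in $\mathcal E^+$.

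Choose a block diagonal $J\times(J-2)$ matrix $Q$ with $Q^TV^*=0$ and $Q^T\Psi Q=I$. The map $X\mapsto Q^TXQ$ identifies $\mathcal E/\mathcal L$ with the symmetric matrices, under half the trace inner product, modulo the matrices $Q^TDQ$. The latter form the direct sum of a subspace of the first diagonal block and a subspace of the second.

Hence the classes of $m_1^{\odot2}$ and $m_2^{\odot2}$ are orthogonal. The variables $S_1$ and $S_2$ are conditionally independent, and $P(\Omega)\le1/4$.

*Step 3.* Let $J_1\ge J_2$, and let $\mathsf P$ project $\mathcal E^+$ onto $\mathcal L'$ plus the diagonal matrices. Its rank is at most $6J_1$. The variable
$$U=\operatorname{dist}(Z,\mathcal L')^2-\operatorname{dist}(Z,\mathcal L)^2$$
is chi-square with $J_1-1$ degrees of freedom. On $\Omega$, comparison with the attainable points gives
$$\langle Z^+-\mathsf PZ^+,xx^T\rangle\le\|xx^T\|\sqrt U\qquad\text{for all }x\in\mathbb R^{\mathcal B_1}.\tag{B.3}$$

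Take a basis of $\mathbb R^{\mathcal B_1}$ that is orthonormal for $\Psi^{-1}$. In this basis, the projection of $Z^+$ onto the first block is a Gaussian orthogonal ensemble with off-diagonal variance one. Let $x$ be its top unit eigenvector. Then $\|xx^T\|^2=1/2$, and the semicircle law gives $\langle Z^+,xx^T\rangle\ge\{1-o_p(1)\}\sqrt{J_1}$.

The vector $x$ is uniform on the sphere. The mean of $xx^T$ has squared norm $O(1/J_1)$, and its covariance operator has norm $O(1/J_1^2)$. Hence $E\|\mathsf P(xx^T)\|^2=O(1/J_1)$. Since $\|\mathsf PZ^+\|=O_p(\sqrt{J_1})$, we obtain $\langle\mathsf PZ^+,xx^T\rangle=O_p(1)$.

The right side of (B.3) is only $\{1+o_p(1)\}\sqrt{J_1/2}$. Thus $P(\Omega)\to0$, and none of these bounds depends on $\theta^*$. ∎

**Proof of Theorem 2.** Consider the part of $\{\|R-R^*\|\le\rho\}$ on which $|\alpha_g|\ge|\alpha_h|$, where $\{g,h\}=\{1,2\}$. There $|\alpha_g|$ and $|\beta_h|$ are bounded away from zero. Fix the signs and the positions of the zeros of $w$, for which there are finitely many choices. Then $\theta$ is a function of $(\mu,\beta_g,w_g,w_h)$ with bounded derivatives.

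By (B.2), the $J+1$ coordinates of $\mu-\mu^*$ and the $J_h-1$ coordinates of $w_h$ are $O(\rho)$. Also, $(\beta_g,w_g)$ lies in $C\sqrt\rho\,\mathcal K$, where
$$\mathcal K=\{(\beta,w)\in\mathbb R\times\mathbb R^{J_g-1}:|\beta||w|\le1,\ \|w^{\odot2}\|\le1\}.$$
The volume of $\mathcal K$ is $2\int_{\|w^{\odot2}\|\le1}|w|^{-1}dw$, which converges at zero. If the largest coordinate of $w$ has size $s>1$, the others are $O(1/s)$, so it also converges at infinity.

This part therefore has mass $O(\rho^{2J-J_g/2})$. Since $|b_g|\lesssim|\beta_g|+|w_g|$ and $\mathcal K$ has finite volume, its subset with $|b_g|>M\sqrt\rho$ has mass of smaller order when $M\to\infty$.

For a matching lower bound, let $b_g=O(\sqrt\rho)$ and keep the other $2J-J_g$ loadings within $O(\rho)$ of the proper end point at which $b_g=0$. A longest testlet gives the smallest exponent, and Lemma 2 completes the proof. ∎

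## Appendix C. Proofs for the Extended Model

We first establish two supporting lemmas. The first gives coordinates near the entire set of equivalent parameters, which is larger than the ellipsoid of Section 2.2.

Fix a testlet $g$, and consider common parts of the form
$$V\xi+w\zeta+y\eta_0,\qquad\eta_0=\gamma\xi_g+\bar\gamma\zeta,\qquad\gamma^2+\bar\gamma^2=1.\tag{C.1}$$
Here $\xi$ and $\zeta$ are standardized, $\operatorname{Cov}(\xi)=\Phi$, and $\operatorname{Cov}(\xi,\zeta)=k$ with $k_g=0$. The vector $w$ is supported on $\mathcal B_g$, and $y$ is supported off $\mathcal B_g$. Each testlet involves only $\eta_0$ and one other variable, so (C.1) defines a point of $\Theta$ whenever its variances are at most one.

Put $p=\gamma y$, $z_-=\bar\gamma y$ and $z=w+z_-$, and let $\Phi_g$ be column $g$ of $\Phi$. Then
$$R=R^0(\mu)+2V\Phi_g\odot p+p^{\odot2}+2Vk\odot z+z^{\odot2},\tag{C.2}$$
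$$a=\gamma(V\Phi_g+p)+\bar\gamma(Vk+z),\qquad c=\operatorname{Cov}(\xi,\eta_0)=\gamma\Phi_g+\bar\gamma k.\tag{C.3}$$

**Lemma 4.** *Every $\theta$ with $R(\theta)$ close to $R^*$ has a representation (C.1), for some $g$, in which $w$ and $y$ are centered, $|y|\lesssim|w|+|p|$, and $|c_h|$ is bounded away from one for $h\ne g$. Moreover,*
$$|\mu-\mu^*|+|p|+|k||z|+\|z^{\odot2}\|\lesssim\|R(\theta)-R^*\|.\tag{C.4}$$

*Proof.* It again suffices to treat a convergent sequence with $R(\theta)\to R^*$. At its limit, the variables $o_h\cdot(\eta_0,\eta_h)$ of Lemma 1(d) have covariance $\Phi^*$. The added components are uncorrelated with these variables and with one another. Hence the spans of the common parts of different testlets are linearly independent, and at most one contains $\eta_0$.

If there is such a testlet, call it $g$. Otherwise, let $g$ maximize the area $|a_g\wedge b_g|$ along the sequence.

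For $h\ne g$, the vector $b_h$ tends to a nonzero multiple of $v_h^*$, and $a_h$ tends to a multiple of $v_h^*$. Let $t$ be the second smallest ratio $a[j]/b[j]$ in that testlet, and set
$$y_h=a_h-tb_h,\qquad v_h=\pm(1+t^2)^{1/2}b_h,\qquad\xi_h=\pm(t\eta_0+\eta_h)/(1+t^2)^{1/2}.$$
Since $t$ is bounded, $|c_h|$ stays away from one.

In testlet $g$, the vectors $(a[j],b[j])/v^*[j]$ lie in an open half-plane, and all but at most one tend to $o_g$. Order them by angle. Rotate $(\eta_0,\eta_g)$ to $(\xi_g,\zeta)$ so that the second vector points along $\xi_g$. This gives (C.1) with $w$ and $y$ centered, $y\to0$ and $\mu\to\mu^*$.

We have $|a_g\wedge b_g|\asymp|w|$ and $|a_h\wedge b_h|\asymp|y_h|$. If the limiting span of testlet $g$ contains $\eta_0$, then $w$ has a nonzero limit or $\bar\gamma\to0$. In every case, therefore, either $|y|\lesssim|w|$ or $\bar\gamma\to0$. In particular, $|y|\lesssim|w|+|p|$.

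Let $\Gamma$ be the left side of (C.4). By (C.2),
$$R-R^*=\dot R^0(\mu-\mu^*)+2f_g\odot p+2V^*k\odot z+z^{\odot2}+o(\Gamma).\tag{C.5}$$
Put $\rho=\|R-R^*\|+o(\Gamma)$. Lemma 1(c) gives $\|z^{\odot2}\|\lesssim\rho$. Since $k_g=0$, we have $|[V^*k]_g|\asymp|k|$, and $\chi_g$ gives $|k||w|\lesssim\rho$.

Next, $|k||z_-|$ is either $O(|k||w|)$ or $o(|p|)$. The maps $\chi_h$ with $h\ne g$ therefore give $|p|\lesssim\rho$. Finally, $|\mu-\mu^*|\lesssim\rho$, which proves (C.4). ∎

Define $\mathcal U_g=\mathcal V+\mathbb R^{\mathcal B_g}$ and
$$\mathcal C=\operatorname{cl}(T+\{x^{\odot2}:x\in\mathbb R^J\}),\qquad\mathcal D_g=f_g\odot\mathbb R^J+\operatorname{cl}(T+\{x^{\odot2}:x\in\mathcal U_g\}).$$
Note that $f_g\odot\mathcal U_g\subset T$. If $x-tp\in\mathcal U_g$ and $t\ne0$, then
$$2f_g\odot p+x^{\odot2}\equiv(x+f_g/t)^{\odot2}\in\mathcal C.\tag{C.6}$$
By continuity, the left side also lies in $\mathcal C$ when $t=0$. Thus $\mathcal D_g\subset\mathcal C$.

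Let $\mathcal A$ consist of $\mathcal V$ and the vectors $e_j+\kappa f_g$ with $j\in\mathcal B_g$ and $\kappa\in\mathbb R$. Put
$$\mathcal F=T+\{2f\odot m:f\in\mathcal A,\ m\in\mathbb R^J\}.$$
Every $f\in\mathcal A$ has $f^{\odot2}\in T$, so
$$2f\odot m+s^2m^{\odot2}\equiv(f/s+sm)^{\odot2}\in\mathcal C.\tag{C.7}$$
Hence $-\mathcal F=\mathcal F\subset\mathcal C$.

We also use the following consequence of $G\ge3$. For nonzero $f\in\mathcal V$,
$$\bigcap_h\operatorname{span}(f,f_h)=\mathbb Rf,\qquad\text{and also}\qquad\bigcap_{h\ne g}\operatorname{span}(f_g,f_h)=\mathbb Rf_g.\tag{C.8}$$

**Lemma 5.** *Let $F$ be the nearest point of $\mathcal C$ to $Z$. Almost surely, $F$ is unique and satisfies:*

*(a) $F\notin\mathcal D_g$ for every $g$;*

*(b) if $F\equiv2f\odot m$ with $f\in\mathcal A$, then $\langle Z-F,m^{\odot2}\rangle<0$.*

*Furthermore, $P(F\in\mathcal F)\le1/2$.*

*Proof.* Nearest points in a closed set are unique almost everywhere. Fix a subspace $\mathcal N$. On the event $F\in\mathcal N$, the point $F$ is the nearest point of $\mathcal C\cap\mathcal N$ to the projection $Z_{\mathcal N}$. Conditioning on $Z_{\mathcal N}$ gives, for any measurable function $X$,
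$$P\{F\in\mathcal N,\ X(F)\notin\mathcal N,\ \langle Z-F,X(F)\rangle=0\}=0.\tag{C.9}$$

Call $X$ *free* at $F$ if $\operatorname{dist}(F+tX,\mathcal C)=o(|t|)$ as $t\to0$ from both sides. Free directions are orthogonal to $Z-F$, and they include $T$. All sets involved are semialgebraic, so measurable choices exist. Thus (C.9) gives:

(∗) Almost surely, if $F\in\mathcal N$, then every free direction at $F$ lies in $\mathcal N$.

*Part (a).* Suppose that $F=2f_g\odot p+\lim(T_i+x_i^{\odot2})$, with $T_i\in T$ and $x_i\in\mathcal U_g$. Then $F$ lies in
$$\mathcal N=T+f_g\odot\mathbb R^J+\mathcal U_g\odot\mathcal U_g.$$
Members of $\mathcal N$ agree with members of $\mathcal L$ outside block $(g,g)$, so $\chi_h$ extends to $\mathcal N$ for $h\ne g$. All directions in $f_g\odot\mathbb R^J$ are free. Applying (∗) to $\mathcal N\cap\ker\chi_h$ shows that $P_hp\ne0$ for every $h\ne g$.

We may take $x_i\perp f_g$. If $x_i\to0$, we may replace it by a fixed nonzero vector of $\mathcal V$ orthogonal to $f_g$. So assume that $|x_i|$ is bounded below and that $x_i/|x_i|\to\bar x\notin\mathbb Rf_g$. Applying (C.6) to $x_i+tp/|x_i|$ shows that $\bar x\odot p$ is free.

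This direction is not in $\mathcal N$. If $P_g\bar x\ne0$, then $P_g(\bar x\odot p)P_h\ne0$. If $\bar x\in\mathcal V$, membership would force $\bar x\in\operatorname{span}(f_g,f_h)$ for all $h\ne g$, contrary to (C.8). Now (∗) proves (a).

*Part (b).* By (C.7), the inner product is nonpositive. We exclude zero by showing that $F$ essentially determines $m$, and then applying (C.9). Note that all directions in $f\odot\mathbb R^J$ are free.

First let $f\in\mathcal V$. By (a), $[f]_h\ne0$ for every $h$. Applying (∗) to $\mathcal L\cap\ker\chi_h$ gives $P_hm\ne0$ for every $h$. By (C.8), the tensors $\chi_h(F)=2P_hm\otimes[f]_h$ determine $f$ up to scale. They then determine $m$ up to the reciprocal scale and modulo $\mathcal V$.

The directions in $\mathcal V\odot m$ are free, so this ambiguity does not affect whether the inner product vanishes. Since $m^{\odot2}\notin\mathcal L$, (C.9) applies with $\mathcal N=\mathcal L$.

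Next let $f=e_j+\kappa f_g$, with $j$ fixed. For $h\ne g$, we have $P_gFP_h=(P_ge_j)(P_hm)^T$. By (∗) for the subspace $\{X:P_gXP_h=0\}$, we get $P_hm\ne0$.

Suppose that $(\kappa',m')$ gives the same $F$. The cross blocks give $m-m'\in\mathcal U_g$. Applying $\chi_h$ to the difference gives $\kappa=\kappa'$, and so $e_j\odot(m-m')\in T$. Now (A.2) gives $m-m'\in\mathcal V+\mathbb Re_j$, and $\chi_g$ gives $m-m'\in\operatorname{span}(e_j,f_g)$.

This ambiguity is again harmless, because $f\odot m$ and $f_g\odot m$ are free. Apply (C.9) with $\mathcal N=\{X:P_hXP_{h'}=0\}$, where $g,h,h'$ are distinct. This subspace contains $F$ but not $m^{\odot2}$.

*The probability bound.* Suppose that the nearest points to both $Z$ and $-Z$ lie in $\mathcal F$. Since $-\mathcal F=\mathcal F\subset\mathcal C$, uniqueness forces them to be $F$ and $-F$. Part (b) then makes $\langle Z-F,m^{\odot2}\rangle$ both negative and positive. The two events are therefore almost surely disjoint, and they have equal probability. ∎

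**Proof of Theorem 3.** Represent $\hat\theta$ as in Lemma 4. Put $x=V^*k+z$, so that $|x|\asymp|k|+|z|$. By (C.5),
$$\{R(\hat\theta)-R^*\}/\varepsilon\equiv(2f_g\odot p+x^{\odot2})/\varepsilon+o(1).\tag{C.10}$$
By (C.6), every limit $F$ lies in $\mathcal C$. Conversely, the choice $a=\sqrt\varepsilon\,x'$ and $(b,\Sigma_G)=\mu^*+\varepsilon\dot\mu$ attains any point of $T+x'^{\odot2}$. Thus $F$ is the point in Lemma 5.

Suppose that $|\hat a|^2/\varepsilon\to\infty$ along a subsequence. We show that $F\in\mathcal F$ and that $\hat\theta$ is eventually improper. Together with Lemma 5, this proves both assertions.

Lemma 4 gives $|x||z_-|=O(\varepsilon)$. If this product were $o(\varepsilon)$, we could drop $z_-$ from $x$ in (C.10) and obtain $F\in\mathcal D_g$. Hence $|x||z_-|\asymp\varepsilon$.

Since $p=O(\varepsilon)$, it follows that $p=\kappa z_-$ with $\kappa=\gamma/\bar\gamma=O(|x|)$. By (C.3), $|\hat a|\lesssim|x|$, so $|x|^2/\varepsilon\to\infty$. Therefore
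$$|k||z|+\|z^{\odot2}\|=o(|x|^2),\qquad z_-=o(|x|).$$

Along a further subsequence, we can thus write $x=x^{(1)}+x^{(2)}$ with $x^{(2)}=o(|x|)$, where either $x^{(1)}=V^*k$, or $x^{(1)}=w[j]e_j$ for some $j\in\mathcal B_g$. In both cases, (C.4) gives $|x^{(1)}||x^{(2)}|=O(\varepsilon)$. Then (C.10) yields $F\equiv2f\odot m$, where
$$f=\lim(x^{(1)}+\kappa f_g)/|x^{(1)}|,\qquad m=\lim|x^{(1)}|\,x^{(2)}/\varepsilon.$$
After a joint change of sign if needed, $f\in\mathcal A$. So $F\in\mathcal F$.

Now suppose that $\hat\theta$ is proper. Keep $\mu$ and $p$ fixed. Divide the coordinates of $(k,z)$ that form $x^{(1)}$ by $t$, and multiply the others by $t$. The vectors $p$ and $z_-$ remain parallel, so the result still has the form (C.1). By properness, it lies in $\Theta$ for $t$ near one.

By (C.2), $R$ changes by $(t^2-1)X$. In the first case, $X=z^{\odot2}$. In the second, $X=2Vk\odot z'+z'^{\odot2}$, with $z'=z-w[j]e_j$. In both cases, $|x^{(1)}|^2X/\varepsilon^2$ converges to a member of $m^{\odot2}+T$.

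Stationarity at $t=1$ and (A.1) now give $\langle Z-F,m^{\odot2}\rangle=0$. This contradicts Lemma 5(b). ∎

**Proof of Theorem 4.** Write $\delta=\delta_n$.

*Step 1: localization.* Consider any sequence with $R(\theta)-R_n=o(\delta)$, such as $\hat\theta$. Then $\{R(\theta)-R^*\}/\delta\to2a^*\odot u\in\mathcal L$. All terms in (C.4) are $O(\delta)$, and (C.5) with Lemma 1(c) gives $\|z^{\odot2}\|=o(\delta)$.

If $|k||z_-|=o(\delta)$, applying $\chi_h$ to (C.5) would give $a^*\in\operatorname{span}(f_g,f_h)$ for all $h\ne g$. By (C.8), this contradicts W2. Thus $|k||z_-|\asymp\delta$. Comparison with (C.4) gives $|w|\lesssim|z_-|$ and $|\gamma|\lesssim|\bar\gamma|$. It follows that $|w|^2=o(\delta)$, and then that $|y|^2=o(\delta)$.

Substitute $\zeta=(\eta_0-\gamma\xi_g)/\bar\gamma$ in (C.1), and move multiples of $\eta_0$ of size $O(|z|)$ into the $\xi_h$. After renaming, the common part is $V\xi+\tilde u\eta_0$, where
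$$\tilde u\perp\mathcal V,\qquad\mu\to\mu^*,\qquad|\tilde u|^2=o(\delta),\qquad|c||\tilde u|=O(\delta).$$
Now $R=R^0(\mu)+2Vc\odot\tilde u+\tilde u^{\odot2}$, so $\mu-\mu^*=O(\delta)$. Any limit $c'\otimes u'$ of $c\otimes\tilde u/\delta$ satisfies $V^*c'\odot u'\equiv a^*\odot u$. By W1, W2 and (C.8), it equals $c^*\otimes u$.

*Step 2: coordinates.* Put
$$t=\omega/(c^T\Phi^{-1}c),\qquad\bar c=\sqrt t\,c,\qquad\bar u=\tilde u/(\delta\sqrt t).$$
Up to sign, $(\bar c,\bar u)\to(c^*,u)$, and $\delta t\to0$. We have
$$R=R^0(\mu)+2\delta V\bar c\odot\bar u+\delta^2t\,\bar u^{\odot2},\qquad a=t^{-1/2}\{a^*+o(1)\}.\tag{C.11}$$
The truth has $t=1$. The only constraint that can be active is $t\ge\omega$. By W2, every $|c_h|$ stays away from one, so $t=\omega$ holds exactly when $\Sigma_G$ is singular.

The vector $\bar c$ is determined by $\Phi$ and by local coordinates $\varphi\in\mathbb R^{G-1}$ for its direction. Set
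$$\Delta=(\mu-\mu^*,\ \delta(\varphi-\varphi^*),\ \delta(\bar u-u),\ \delta^2(t-1)).$$
By (C.11), the Jacobian of $R$ with respect to $\Delta$ converges to a fixed matrix $\mathcal J$. Its first three groups of columns span
$$\mathcal S=T+\mathcal V\odot u+a^*\odot\mathbb R^J\subset\mathcal L,$$
and its last column is $u^{\odot2}\notin\mathcal L$.

If $\dot f\odot u+a^*\odot\dot u\in T$ with $\dot f\in\mathcal V$, then the maps $\chi_h$ and (C.8) give $\dot f\in\mathbb Ra^*$. For a change of direction this means $\dot f=0$, and then $\dot u=0$. Hence $\mathcal J$ is injective, and
$$R-R_n=\{\mathcal J+o(1)\}\Delta.\tag{C.12}$$

*Step 3: the limit.* Let $X$ be the component of $u^{\odot2}$ orthogonal to $\mathcal S$. Define $\sigma=1/\|X\|$ and $N=\sigma\langle Z,X\rangle$. By (C.12), $\sqrt n\,\delta^2(\hat t-1)$ is bounded. Let $s$ be a limit.

By (A.1), the first-order conditions give $Z-F\perp\mathcal S$ and
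$$\langle Z-F,u^{\odot2}\rangle=(\sigma N-s)/\sigma^2\le0,$$
with equality if $\hat t>\omega$ along the subsequence. Also, $s\ge-\tau(1-\omega)$, with equality if $\hat t=\omega$ along the subsequence. Therefore
$$s=\max\{\sigma N,\ -\tau(1-\omega)\}.$$
Outside a null event, $\hat t=\omega$ eventually if $\sigma N<-\tau(1-\omega)$, and $\hat t>\omega$ eventually otherwise. The theorem follows from (C.11). ∎

**Proof of Theorem 5.** *Part (a).* We verify Lemma 2 with $H=|a|$ and $\nu=q+J/2$. For the lower bound, take $a=O(\sqrt\rho)$ and $(b,\Sigma_G)=\mu^*+O(\rho)$.

For the upper bound, use Lemma 4 and fix $g$, the signs and the positions of the zeros. Then $\theta$ is a function, with bounded derivatives, of $\mu,k,w,y$ and the angle of $(\gamma,\bar\gamma)$. The coordinates $\mu$ contribute $O(\rho^q)$ to the volume.

Where $\gamma^2\ge1/2$, the $J-J_g-G+1$ coordinates of $y$ are $O(\rho)$. The set $\{\|w^{\odot2}\|\lesssim\rho\}$ has volume $O(\rho^{(J_g-1)/2})$, because $J_g-1\ge3$. The total exponent exceeds $\nu$ by $(J-J_g)/2-G+1/2>0$, so this region is negligible.

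Where $\gamma^2\le1/2$, use $(\gamma,k,z)\in\mathbb R^J$ as coordinates. They lie in $C\sqrt\rho\,\mathcal K$, where
$$\mathcal K=\{|\gamma||z_-|\le1,\ |k||z|\le1,\ \|z^{\odot2}\|\le1\},\qquad\operatorname{vol}\mathcal K\asymp\int_{\|z^{\odot2}\|\le1}|z_-|^{-1}|z|^{1-G}dz.$$
The integral converges on bounded sets, since $z_-$ has at least $3(G-1)>G$ coordinates. The slice on which the largest coordinate has size $s>1$ contributes $O(s^{3-J})$. So $\mathcal K$ has finite volume. Since $|a|\lesssim|(\gamma,k,z)|$ by (C.3), both hypotheses of Lemma 2 hold.

*Part (b).* If $\delta=O(\varepsilon)$, the claim follows from (a) by contiguity. So assume $\delta/\varepsilon\to\infty$. On the set $\|R-R_n\|\le\sqrt{\varepsilon\delta}$, Steps 1 and 2 of the preceding proof apply. The volume element there is
$$d\theta\asymp d\mu\,dc\,d\tilde u\asymp\delta^{J-G}\,t^{J/2-G-1}\,d\mu\,d\varphi\,d\bar u\,dt.$$

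Put $B_n=\varepsilon^q(\varepsilon/\delta)^{J-1}\delta^{J-G}$. By L3 and (C.12), the unnormalized posterior mass of the part with $t\le M$ is $O(B_n)$ for fixed $M$. The region with $|\Delta|\lesssim\varepsilon$ and $t\asymp\varepsilon/\delta^2$ has mass at least of order
$$B_n(\varepsilon/\delta^2)^{J/2-G}=\varepsilon^\nu(\varepsilon/\delta)^{J-G-1}.\tag{C.13}$$
This is of larger order than $B_n$, because $J>2G$ and $\varepsilon/\delta^2\to\infty$.

By the volume bound in (a), the region $\|R-R_n\|>\sqrt{\varepsilon\delta}$ has mass at most of order
$$\varepsilon^\nu\sum_{l\ge\sqrt{\delta/\varepsilon}}l^{2\nu}e^{-(l-1)^2/C}.$$
This is negligible compared with (C.13). Hence $t\to\infty$ in posterior probability, and (C.11) gives $a\to0$. ∎
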